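\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{appendix}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\EQ}{\mathbb E^{\mathbb Q}}
\newcommand{\F}{\mathscr F}
\newcommand{\G}{\mathscr G}
\newcommand{\Cc}{\mathscr C}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{\Large\bf Minimal ruin probability in a renewal risk model:\\ complete Brownian markets and the CEV phase diagram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{130mm}
{\bf Abstract}\;\;
An insurer with renewal claims and capital $x$ invests without constraints to minimize its ruin probability $\psi(x)$. The claims are independent of the market and light-tailed, with a log-tail that has a limiting slope. Premiums and claims are indexed at the interest rate, which is automatic when that rate is zero. Consider any complete Brownian market in which half the squared market price of risk has a long-run average $h$ under the risk-neutral measure $\QQ$. We prove that $-x^{-1}\log\psi(x)\to1/\EQ[1/R(h)]$, where $R(q)$ is the Lundberg exponent with killing rate $q$. Finer results hold for a constant elasticity of variance (CEV) stock with elasticity $\beta$ at zero interest. If $\beta>0$, the interarrival times are generalized Erlang($n$) and the claims have essential supremum $y_*<\infty$, then $-\log\psi(x)\sim\frac{n}{2y_*}x\log x$. If $\beta<0$, then under Cram\'er and nonlattice conditions investment asymptotically divides the ruin probability by a constant for $\beta>-1/4$, by a power of $x$ for $\beta=-1/4$, and by a stretched exponential for $\beta<-1/4$. The constant and the exponents are explicit. None of these results depends on whether the Erlang phases are observed.

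\vspace{3mm}{\bf Keywords:} Ruin probability; Adjustment coefficient; Renewal process; Optimal investment; CEV model
\end{minipage}
\end{center}

\section{Introduction}

How much safer an insurer can become by investing is a question that goes back to \cite{Browne,HP}. In a diffusion model, \cite{Browne} shows that at zero interest the ruin-minimizing strategy also maximizes an exponential utility. For compound Poisson claims and a geometric Brownian motion, \cite{GGS} finds the exponential decay rate of the minimal ruin probability, called the optimal adjustment coefficient: half the squared Sharpe ratio is added to Lundberg's equation. \cite{HS} proves the corresponding Cram\'er--Lundberg approximation, and \cite{KB} treats a Markov-modulated risk model. \cite{BF} gives bounds when the volatility depends on an external factor. For renewal claims, \cite{EKS,Prom} study a different problem, in which a fixed proportion of the surplus is invested and the ruin probability decays like a power.

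Our starting point is the paper of Tian, Tian, Li and Li \cite{TTLL}, who maximize exponential utility with generalized Erlang interarrival times and a CEV stock. At zero interest and positive elasticity, the logarithm of the absolute value of their value function contains a term that is quadratic in the horizon. The claims contribute only linear growth. The adjustment coefficient of \cite{GGS} is the risk aversion at which the market term and the claim term balance, and here they cannot balance. This raises two questions. What replaces the Cram\'er--Lundberg law in this model? And which feature of a market determines the optimal adjustment coefficient? We know of no earlier answer to either.

The paper makes two contributions. Both concern unconstrained investment, claims that are independent of the market and satisfy the light-tail assumption \eqref{ass}, and cash flows indexed at the interest rate $r$.

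(1) We determine the optimal adjustment coefficient $R^*$ in every complete Brownian market whose market price of risk $\theta$ has a long-run average $h=\lim\frac1{2t}\int_0^t|\theta_s|^2ds\in[0,\infty]$ under the risk-neutral measure $\QQ$:
\[
\frac1{R^*}=\EQ\Big[\frac1{R(h)}\Big].
\]
No Markov property, ergodicity or boundedness of $\theta$ is needed, and the interarrival law is arbitrary with finite mean. The average is taken under $\QQ$, and the real-world average gives the wrong answer in general.

(2) We determine $R^*$ in the CEV market for every elasticity $\beta\in\mathbb R$, and we go beyond the exponential rate when $r=0$. For $\beta>0$ and generalized Erlang($n$) interarrival times, bounded claims give decay of the form $\exp(-\text{const}\cdot x\log x)$. Exponential claims give a correction of exact order $x^{2/(n+2)}$ in the exponent. For $\beta<0$, under Cram\'er and nonlattice conditions, the benefit of investment has a phase transition at $\beta=-1/4$.

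We do not solve a Hamilton--Jacobi--Bellman equation. The upper bounds come from hedging a moving barrier that the aggregate loss is unlikely to cross. The lower bounds come from pricing under $\QQ$ the wealth that the insurer needs in each market scenario. Several ideas are borrowed. Exponential martingales are used for this problem in \cite{GGS}, the link between exponential utility and entropy is in \cite{six}, and the comparison of $\PP$ with $\QQ$ on a failure event underlies quantile hedging \cite{FL}. The real-world average of $|\theta|^2$ is used in \cite{FS} to study asymptotic arbitrage. Superlinear growth of exponential certainty equivalents is studied for mean-reverting prices in \cite{GNR,HR}. The stopping boundary in Appendix \ref{appC} is of the self-similar type found in \cite{Shepp}.

Section \ref{model} sets up the model and proves two basic inequalities. Section \ref{general} states the general formula. Sections \ref{zero} and \ref{nonzero} treat the CEV market with $r=0$ and $r>0$, and the latter also covers cash flows that are not indexed. Section \ref{sens} discusses the parameters and gives examples, and Section \ref{concl} concludes. The longer proofs are in the appendices.

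\section{Modelling}\label{model}

The interarrival times $(T_i)$ and claim sizes $(Y_i)$ are two independent i.i.d.\ sequences of positive random variables. Put $\Sigma_k=T_1+\dots+T_k$, let $N_t$ be the number of claims up to time $t$, and let $\hat t=\Sigma_{N_t+1}$ be the first claim time after $t$. With premium rate $c$, the aggregate loss is
\[
L_t=\sum_{i=1}^{N_t}Y_i-ct .
\]
Write $g(y)=-\log\PP(Y>y)\in[0,\infty]$. Throughout the paper we assume
\begin{equation}\label{ass}
\E Y<c\,\E T<\infty,\qquad \PP(Y>cT)>0,\qquad \kappa:=\lim_{y\to\infty}\frac{g(y)}y\ \text{ exists in }(0,\infty].
\end{equation}
Bounded, gamma and phase-type claims satisfy the last condition. For $m,q\ge0$ define
\[
\phi(m,q)=\E e^{m(Y-cT)-qT},\qquad R(q)=\sup\{m\ge0:\phi(m,q)\le1\},\qquad R_0=R(0).
\]
The set $\{\phi\le1\}$ is closed and convex. Hence $R$ is positive, finite, nondecreasing, concave and continuous on $[0,\infty)$, and $R(q)\uparrow\kappa=:R(\infty)$. Strict convexity gives $\phi(m,q)<1$ for $0<m<R(q)$.

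The ruin probabilities without investment are $\psi_0(\ell)=\PP(\sup_sL_s>\ell)$ and $\psi_0(\ell,t)=\PP(\sup_{s\le t}L_s>\ell)$. Lundberg's inequality says that $\psi_0(\ell)\le e^{-R_0\ell}$ for all real $\ell$. Looking at the first $k$ claims, we also have
\begin{equation}\label{kclaims}
\psi_0(\ell,t)\ge\big[\PP(Y>y)\,\PP(T\le t/k)\big]^k\qquad\text{if }ky\ge\ell+ct .
\end{equation}

The market is independent of the claims. It is driven by a $d$-dimensional Brownian motion $W$ on the canonical space. The risky assets are traded up to a stopping time $\zeta\le\infty$, and $(\G_t)$ is the filtration of $W$ stopped at $\zeta$. The market price of risk $\theta$ is progressively measurable, locally square integrable, and zero after $\zeta$. Set
\[
\tilde W_t=W_{t\wedge\zeta}+\int_0^t\theta_sds,\quad A_t=\frac12\int_0^t|\theta_s|^2ds,\quad M_t=\int_0^t\theta_s\cdot d\tilde W_s,\quad Z_t=e^{A_t-M_t}.
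\]
We assume that $Z$ is a $\PP$-martingale. It is then the density process of the risk-neutral measure $\QQ$, under which the claims keep their law and remain independent of the market. As $\PP$ and $\QQ$ may be singular at infinity, filtrations are augmented only by null sets from finite times. The market is complete, meaning that the insurer can choose any exposure to $\tilde W$.

The $i$-th \emph{cycle} consists of $T_i$, $Y_i$ and possibly a mark, such as the durations of the Erlang phases. The cycles are i.i.d.\ and independent of the market, and $\Cc_k$ is the $\sigma$-field of the first $k$ of them. Put $\F_t=\G_t\vee\Cc_{N_t+1}$. The insurer's filtration may be any filtration between $(\G_t)$ and $(\F_t)$. Our upper bounds use $(\G_t)$-strategies and our lower bounds hold for all $(\F_t)$-strategies. Observed and hidden phases are therefore both covered.

A strategy is a progressively measurable process $\pi$ with $\int_0^t|\pi_s|^2ds<\infty$ a.s.\ for all $t$. Except in Theorem \ref{unindexed}, premiums and claims at time $t$ are multiplied by $e^{rt}$. The discounted surplus is then $V_t-L_t$, and we define
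\[
V_t=x+\int_0^t\pi_s\cdot d\tilde W_s,\qquad \tau=\inf\{t:V_t<L_t\},\qquad \psi(x)=\inf_\pi\PP(\tau<\infty).
\]
By martingale representation, every $(\QQ,\G_t)$-local martingale starting at $x$ is the process $V$ of some strategy. Below, $C$ denotes a constant that may change from line to line but does not depend on the capital or the strategy.

\begin{lem}\label{up}
Let $m>0$, $q\ge0$ and $\phi=\phi(m,q)<1$. Let $Z'$ be a positive $(\PP,\G_t)$-martingale with $Z'_0=1$. Then for every $u$,
\[
\PP\big(mL_t>u+qt-\log Z'_t\text{ for some }t\big)\le\frac{e^{-u}}{1-\phi}.
\]
\end{lem}
\begin{proof}
Let $G_k=\exp(mL_{\Sigma_k}-q\Sigma_k)$. Then $\Pi_k=G_k+(1-\phi)\sum_{j<k}G_j$ is a positive $(\Cc_k)$-martingale with mean one. By optional sampling and independence, $Z'_t\Pi_{N_t+1}$ is a right-continuous $(\F_t)$-supermartingale. It dominates $(1-\phi)Z'_tG_{N_t}\ge(1-\phi)Z'_te^{mL_t-qt}$. Now apply the maximal inequality.
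\end{proof}

In lower bounds we always stop the strategy at $\tau$. This does not change the ruin probability, and it ensures $V_t\ge-ct$ for all $t$. For a $(\G_t)$-stopping time $\rho$ we write, on $\{\rho<\infty\}$,
\[
\Xi_\rho=V_\rho+c\hat\rho\ge0,\qquad p_\rho=\PP(\tau<\infty\mid\F_\rho).
\]

\begin{lem}\label{low}
\begin{enumerate}
\item[(a)] If $\EQ\rho<\infty$, then $\EQ\Xi_\rho\le x+C(1+\EQ\rho)$.
\item[(b)] For positive $\F_\rho$-measurable $\ell,t,v$, on $\{\rho<\infty\}$,
\begin{equation}\label{force}
p_\rho\ge e^{-v}\psi_0(\ell,t)\Big[\QQ\Big(\log\frac{Z_{\hat\rho+t}}{Z_\rho}\le v\,\Big|\,\F_\rho\Big)-\frac{\Xi_\rho+ct}{\ell+ct}\Big].
\end{equation}
\item[(c)] On $\{\zeta<\infty\}$ we have $p_\zeta\ge\psi_0(V_\zeta-L_{\hat\zeta})\ge\psi_0(\Xi_\zeta)$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) The $\QQ$-local martingale $V_{t\wedge\rho}$ is bounded below by the integrable variable $-c\rho$, so $\EQ V_\rho\le x$. Wald's identity gives $\E\hat t\le C(1+t)$, and $\rho$ is independent of the claims.

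(b) The cycles after $\hat\rho$ are independent of $\F_\rho\vee\G_\infty$. So the event $B=\{\sup_{s\le t}(L_{\hat\rho+s}-L_{\hat\rho})>\ell\}$ has probability $\psi_0(\ell,t)$ given $\F_\rho$. Now condition on $\G_\rho\vee\Cc_\infty$. On $[\rho,\hat\rho+t]$, the process $V+c(\hat\rho+t)$ is a nonnegative $\QQ$-local martingale starting at $\Xi_\rho+ct$. On $B\cap\{\tau>\hat\rho+t\}$ it exceeds $\ell+ct$ at some time, because $L_{\hat\rho}\ge-c\hat\rho$. By the maximal inequality, on $B$ the bracket in \eqref{force} is a lower bound for the conditional $\QQ$-probability of
\[
\{\tau\le\hat\rho+t,\ Z_{\hat\rho+t}\le e^vZ_\rho\}.
\]
The conditional $\PP$-probability of this event is at least $e^{-v}$ times its conditional $\QQ$-probability.

(c) After $\zeta$ the process $V$ is constant, and $L$ regenerates at $\hat\zeta$.
\end{proof}

In particular $0<\psi(x)\le e^{-R_0x}$ for all $x\ge0$.

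\section{When the market is an arbitrary complete one}\label{general}

Let $\underline h=\liminf_{t\to\infty}A_t/t$ and $\overline h=\limsup_{t\to\infty}A_t/t$, and use the convention $1/\infty=0$.

\begin{thm}\label{main}
In the model of Section \ref{model},
\[
\EQ\Big[\frac1{R(\overline h)}\Big]\le\liminf_{x\to\infty}\frac{x}{-\log\psi(x)}\le\limsup_{x\to\infty}\frac{x}{-\log\psi(x)}\le\EQ\Big[\frac1{R(\underline h)}\Big].
\]
In particular, if $A_t/t\to h\in[0,\infty]$ $\QQ$-a.s., then $R^*=\lim_{x\to\infty}-x^{-1}\log\psi(x)$ exists in $(0,\infty]$ and $1/R^*=\EQ[1/R(h)]$.
\end{thm}

Appendix \ref{appA} contains the proof. The harmonic mean has a financial meaning. To reach ruin probability $e^{-u}$ in a scenario with average $h$, the insurer needs capital close to $u/R(h)$. It can buy this amount as a contingent claim, at the price $u\,\EQ[1/R(h)]$.

For Poisson arrivals with rate $\lambda$ and constant $\theta$, the equation $\phi(m,h)=1$ reads $\lambda(\E e^{mY}-1)=cm+\theta^2/2$. This is the equation of \cite{GGS}.

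In the next two sections the market consists of one CEV stock,
\[
dS_t=S_t(\mu\,dt+\sigma S_t^\beta dW_t),\qquad \mu>r\ge0,\quad\sigma>0,\quad S_0>0,\quad\beta\in\mathbb R .
\]
Here $\zeta$ is the time at which $S$ is absorbed at $0$, and $\zeta=\infty$ if $\beta\ge0$. Holding the amount $a_t$ in the stock corresponds to $\pi_t=e^{-rt}a_t\sigma S_t^\beta$. Before $\zeta$ we have $\theta=(\mu-r)S^{-\beta}/\sigma$. Since $A_t$ is a.s.\ finite both for the diffusion with drift rate $\mu$ and for the one with drift rate $r$, the process $Z$ is a martingale; see \cite{MU}. By It\^o's formula, $H=\theta^2/2$ satisfies, before $\zeta$,
\begin{equation}\label{dH}
dH_t=(b_1-2\beta rH_t)\,dt-\beta(\mu-r)\,dM_t,\qquad b_1=\tfrac12\beta(2\beta+1)(\mu-r)^2 .
\end{equation}
As $d\langle M\rangle=2\,dA=2H\,dt$, this is a square-root diffusion under $\QQ$.

\section{When the stock is CEV and the interest rate is 0}\label{zero}

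Let $r=0$. For $\beta\ge0$ and generalized Erlang interarrival times, the surplus dynamics are those of \cite[Section 3]{TTLL}. For $\beta\ne0$, equation \eqref{dH} shows that under $\QQ$ the process $H$ is a multiple of a squared Bessel process of dimension $2+1/\beta$, and that
\begin{equation}\label{dH2}
d(H_t^2)=b_2\,dA_t-2\beta\mu H_t\,dM_t,\qquad b_2=\beta(4\beta+1)\mu^2 .
\end{equation}
Under $\QQ$, the process $H$ tends to infinity if $\beta>0$ and is absorbed at zero if $\beta<0$. Theorem \ref{main} therefore gives
\begin{equation}\label{three}
R^*=R_0\ \ (\beta<0),\qquad R^*=R\Big(\frac{\mu^2}{2\sigma^2}\Big)\ \ (\beta=0),\qquad R^*=\kappa\ \ (\beta>0).
\end{equation}
We now refine the two outer cases. For $\beta>0$ there is an explicit strategy.

\begin{lem}\label{explicit}
Let $\beta>0$, $m>0$, $q\ge0$ and $\phi(m,q)<1$. Put $\bar H=q(4\beta+1)/(2\beta+1)$. Under the strategy
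\begin{equation}\label{strategy}
a_t=\frac{\mu}{m\sigma^2S_t^{2\beta}}\Big(1+\frac{2(\bar H-H_t)}{(4\beta+1)\mu}\Big),
\end{equation}
the ruin probability is at most $(1-\phi(m,q))^{-1}\exp\{-mx+(\bar H-H_0)^2/b_2\}$.
\end{lem}
\begin{proof}
By \eqref{dH} and \eqref{dH2},
\[
d\Big[\frac{(\bar H-H_t)^2}{b_2}+qt-A_t\Big]=\frac{2(\bar H-H_t)}{(4\beta+1)\mu}\,dM_t=m\,dV_t-dM_t .
\]
Hence $mV_t\ge mx-(\bar H-H_0)^2/b_2+qt-\log Z_t$, and Lemma \ref{up} applies.
\end{proof}

Formula \eqref{strategy} is the utility-maximizing strategy of \cite{TTLL} with risk aversion $m$, in which the time to maturity is replaced by the state-dependent quantity $2(\bar H-H_t)/b_2$.

Consider the condition
\begin{equation}\label{small}
\log\PP(T\le t)\sim n\log t\quad\text{as }t\downarrow0,\qquad\text{for some }n\in(0,\infty).
\end{equation}
It holds if $T$ is generalized Erlang($n$), that is, a sum of independent exponential variables with rates $\lambda_1,\dots,\lambda_n$. For $\nu>0$ define
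\[
\gamma_\nu(x)=\inf_{y>0}\frac{g(y)+\nu\log x}{y}.
\]

\begin{thm}\label{positive}
Let $r=0$ and $\beta>0$.
\begin{enumerate}
\item[(i)] Suppose that \eqref{small} holds, $\kappa=\infty$, and $g(y)/y$ is eventually nondecreasing. Then
\[
-\log\psi(x)\sim x\,\gamma_{n/2}(x).
\]
In particular, if $Y$ has essential supremum $y_*<\infty$, then $-\log\psi(x)\sim\frac{n}{2y_*}x\log x$.
\item[(ii)] Suppose that $T$ is generalized Erlang($n$) and $Y$ is exponential with rate $\kappa$. Then there are constants $0<c_1<c_2$ such that, for large $x$,
\[
\exp\{-\kappa x+c_1x^{2/(n+2)}\}\le\psi(x)\le\exp\{-\kappa x+c_2x^{2/(n+2)}\}.
\]
\end{enumerate}
In both cases the upper bound is achieved by strategies of the form \eqref{strategy}.
\end{thm}

This is proved in Appendix \ref{appB}.

Next let $\beta<0$. Assume that $R_0<\kappa$ and that $Y-cT$ is nonlattice. Then $\phi(R_0,0)=1$, and the Cram\'er--Lundberg approximation $\psi_0(x)\sim C_0e^{-R_0x}$ holds with $C_0>0$; see \cite[Chapter VI]{AA}. Put
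\[
\alpha=\frac1{4|\beta|},\qquad w=\frac{\alpha^2\mu^2S_0^{1/\alpha}}{\sigma^4}.
\]
For $\eta\in(0,1)$ define $z_\eta>0$ and $D_\eta$ by
\begin{equation}\label{zD}
z_\eta^{1-\alpha}e^{z_\eta}\int_0^{z_\eta}y^{\alpha-1}e^{-y}dy=\frac1\eta-1,\qquad D_\eta=\frac1{1-\eta}\int_0^{z_\eta}y^{\alpha-1}e^{-y}dy .
\end{equation}
The root exists and is unique, since the left side equals $z\int_0^1y^{\alpha-1}e^{z(1-y)}dy$ at $z=z_\eta$. With $z_0=\infty$ and $D_0=\Gamma(\alpha)$, the function $\eta\mapsto D_\eta$ is continuous on $[0,1)$.

\begin{thm}\label{negative}
Let $r=0$ and $R_0<\kappa$, and let $Y-cT$ be nonlattice. As $x\to\infty$,
\[
\log\frac{\psi_0(x)}{\psi(x)}\sim
\begin{cases}
\dfrac{w}{\alpha-1}, & -\frac14<\beta<0,\\[3mm]
w\log x, & \beta=-\frac14,\\[2mm]
\dfrac{w^\alpha\,(R_0x)^{1-\alpha}}{\alpha(1-\alpha)\,D_{R_0/\kappa}}, & \beta<-\frac14 .
\end{cases}
\]
\end{thm}

Appendix \ref{appC} gives the proof. In the first case the theorem yields the exact asymptotics $\psi(x)\sim C_0e^{-w/(\alpha-1)}e^{-R_0x}$. The transition occurs where the relative entropy $\EQ A_\zeta$ becomes infinite.

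\section{When the stock is CEV and the interest rate is positive}\label{nonzero}

Let $\Gamma_a$ denote a gamma variable with shape $a$ and rate one.

\begin{thm}\label{indexed}
Let $r>0$, with indexed premiums and claims. Then
\[
R^*=R\Big(\frac{(2\beta+1)(\mu-r)^2}{4r}\Big)\quad(\beta>0),\qquad R^*=R\Big(\frac{(\mu-r)^2}{2\sigma^2}\Big)\quad(\beta=0).
\]
For $\beta<0$,
\[
\frac1{R^*}=\frac{\varpi}{R_0}+\frac{1-\varpi}{\kappa},\qquad \varpi=\PP\Big(\Gamma_{1/(2|\beta|)}>\frac{rS_0^{2|\beta|}}{|\beta|\sigma^2}\Big).
\]
\end{thm}
\begin{proof}
We compute $h$ and apply Theorem \ref{main}. For $\beta=0$, $H$ is constant. For $\beta>0$, \eqref{dH} is an ergodic square-root diffusion with stationary mean $b_1/(2\beta r)$, and $h$ equals this mean.

For $\beta<0$, the scale density of $S$ under $\QQ$ is $\exp\{-ry^{2|\beta|}/(|\beta|\sigma^2)\}$. It is integrable on $(0,\infty)$, and $0$ is accessible. So either $S$ is absorbed and $h=0$, or $S\to\infty$ and $h=\infty$. The probability of absorption is the integral of the scale density over $(S_0,\infty)$ divided by its integral over $(0,\infty)$, which is $\varpi$.
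\end{proof}

In \cite[Section 4]{TTLL} the cash flows are not indexed. This amounts to replacing $L_t$ by $L^r_t=\int_0^te^{-rs}dL_s$. Let $\psi^r$ be the resulting minimal ruin probability. In this case investment does not change the leading order.

\begin{thm}\label{unindexed}
Let $r>0$, assume \eqref{small}, and take any market of Section \ref{model}. If $\kappa<\infty$, then $-\log\psi^r(x)\sim\kappa x$. If $\kappa=\infty$ and $g(y)/y$ is eventually nondecreasing, then $-\log\psi^r(x)\sim x\gamma_n(x)$. The strategy $\pi=0$ attains both rates.
\end{thm}

The proof is given in Appendix \ref{appD}.

\section{Sensitivity Analysis}\label{sens}

The statements in this section concern indexed cash flows and the limit $x\to\infty$ with the parameters fixed.

By \eqref{three}, the coefficient of \cite{GGS} is unstable at zero interest. Any negative elasticity brings it back to the value without investment, and any positive elasticity raises it to $\kappa$. For $r>0$ and $\beta>0$, the coefficient is nondecreasing in $\beta$ and $\mu$, and does not depend on $\sigma$ or $S_0$. The real-world average of $H$ is in this case smaller than $h$ by the factor $r/\mu$. For $r>0$ and $\beta<0$, the coefficient does not depend on $\mu$. If moreover $R_0<\kappa$, it is strictly increasing in the initial stock price.

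\begin{example}
Let $T$ be generalized Erlang(2) and let $Y$ be uniform on $[0,1]$, as in the first example of \cite{TTLL}. If $r=0$ and $\beta>0$, then $-\log\psi(x)\sim x\log x$ for all values of the other parameters. If $\beta=-1/2$, then
\[
\log\frac{\psi_0(x)}{\psi(x)}\sim\frac{2\mu S_0\sqrt{R_0x}}{\sigma^2\,\Gamma(1/2)}\quad(r=0),\qquad R^*=R_0\,e^{2rS_0/\sigma^2}\quad(r>0).
\]
If instead $Y$ is exponential with rate $2$, as in their second example, then for $r=0$ and $\beta>0$ the quantity $\log\psi(x)+2x$ is positive and of exact order $\sqrt x$ for large $x$.
\end{example}

\begin{example}
Let $r=0$ and $dS_t=S_t(\mu\,dt+\varsigma(S_t)dW_t)$, where $\varsigma$ is Lipschitz, bounded and bounded away from zero. Under $\QQ$ we have $S_t\to0$, so $R^*=R(\mu^2/(2\varsigma(0)^2))$. Only the volatility at price zero matters, even if the stock tends to infinity $\PP$-a.s.
\end{example}

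\section{Conclusion}\label{concl}

In the model of Section \ref{model}, whenever the risk-neutral average $h$ exists, the optimal adjustment coefficient is a risk-neutral harmonic mean of Lundberg exponents. For a CEV stock at zero interest, a positive elasticity makes the ruin probability super-exponentially small for bounded claims, while a negative elasticity leaves the exponential rate unchanged. Incomplete markets and portfolio constraints are not covered, and the exact constant in Theorem \ref{positive}(ii) remains open.

\begin{appendices}

\section{Proof of Theorem \ref{main}}\label{appA}

\emph{Step 1: the last inequality.} Fix $\eps>0$. Since $1/R$ is continuous on $[0,\infty]$, there are $\G_\infty$-measurable variables $\mathsf q\ge0$ and $\mathsf m$, each with finitely many values, such that
\[
0<\mathsf m<R(\mathsf q),\qquad \EQ[1/\mathsf m]<\EQ[1/R(\underline h)]+\eps,\qquad \mathsf q<\underline h\ \text{ or }\ \mathsf q=0 .
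\]
By approximating their level sets, we can make the pair $\G_{t_0}$-measurable for some finite $t_0$. The first two properties are kept, and the third fails with $\QQ$-probability less than $\eps$. Where the third holds, $\sup_t(\mathsf qt-A_t)<\infty$. So for a large constant $K>t_0\max\mathsf q$, the stopping time
\[
\rho=\inf\{t\ge t_0:\mathsf qt-(A_t-A_{t_0})>K\}
\]
satisfies $\QQ(\rho<\infty)<\eps$. For $u>0$ use the strategy with
\[
V_t=u\,\EQ\Big[\frac1{\mathsf m}+\frac{\1_{\{\rho<\infty\}}}{R_0}\,\Big|\,\G_t\Big]+\1_{\{t>t_0\}}\frac{M_{t\wedge\rho}-M_{t_0}}{\mathsf m}.
\]

On $[0,t_0]$ we have $V_t\ge u/\max\mathsf m$. By Lemma \ref{up} with $Z'=1$, ruin in this period has probability at most $Ce^{-u}$.

Next consider the event that $\mathsf mL_t>u+M_t-M_{t_0}$ for some finite $t\in[t_0,\rho]$. At such a time, $\mathsf mL_t>u-K+\mathsf qt-\log(Z_t/Z_{t_0})$. Apply Lemma \ref{up} with $Z'_t=Z_t/Z_{t\wedge t_0}$ to each value of $(\mathsf m,\mathsf q)$. It shows that this event has probability at most $Ce^{-u}$.

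Outside this event, $V\ge L$ on $[t_0,\rho]$. If moreover $\rho<\infty$, then $V_\rho-L_\rho\ge u/R_0$ and $V$ is constant after $\rho$. Later ruin thus requires
\[
Y_{N_\rho+1}+\sup_{s\ge0}(L_{\hat\rho+s}-L_{\hat\rho})>u/R_0 .
\]
By independence and Lundberg's inequality, this has probability at most $e^{-u}\E e^{R_0Y}$. The expectation is finite because $\phi(R_0,0)\le1$.

Hence $\psi(V_0)\le Ce^{-u}$, where $V_0/u$ is a constant smaller than $\EQ[1/R(\underline h)]+\eps+\eps/R_0$. Let $u\to\infty$ and then $\eps\to0$.

\medskip
\emph{Step 2: a block estimate.} Let $0<q<\infty$ and $m>R(q)$. We claim that there are $\ell_1,t_1>0$ with
\begin{equation}\label{block}
\psi_0(j\ell_1,jt_1)\ge e^{-j(m\ell_1-qt_1)},\qquad j=1,2,\dots
\end{equation}
Choose $K$ so that $\chi=\E[e^{m(Y-cT)-qT};\,Y+T\le K]>1$. When $Y_i+T_i\le K$ for all $i\le k$, the pair $(L_{\Sigma_k},\Sigma_k)$ lies in one of at most $Ck^2$ squares $(\ell_1,\ell_1+1]\times(t_1-1,t_1]$ with integer corners and $t_1\ge1$. For one of these squares,
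\[
\PP(L_{\Sigma_k}>\ell_1,\ \Sigma_k\le t_1)\,e^{m\ell_1-qt_1}\ge\frac{\chi^ke^{-m-q}}{Ck^2}.
\]
For large $k$ the right side exceeds one, which forces $\ell_1>0$. Taking $j$ independent blocks of $k$ cycles proves \eqref{block}.

\medskip
\emph{Step 3: the wealth needed at a fixed time.} Let $x\to\infty$, put $u=-\log(2\psi(x))$, and take strategies with $\PP(\tau<\infty)\le e^{-u}$. Let $0<q<\infty$ and $0<a<1/R(q)$. We show that there is $\delta>0$ such that, for each fixed $t_0$,
\begin{equation}\label{need}
\QQ\big(\Xi_{t_0}\le au,\ \QQ(\overline h<q\mid\G_{t_0})>1-\delta\big)\to0 .
\end{equation}
Choose $a'>a$ and $m>R(q)$ with $ma'<1$. Apply \eqref{force} with $\rho=t_0$, $\ell=j\ell_1$, $t=jt_1$ and $v=qt$, where $j=\lceil a'u/\ell_1\rceil$. By \eqref{block}, $e^{-v}\psi_0(\ell,t)\ge e^{-ma'u-m\ell_1}$. On $\{\Xi_{t_0}\le au\}$, the fraction in \eqref{force} is at most
\[
\frac{a\ell_1/a'+ct_1}{\ell_1+ct_1}=:1-3\delta .
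\]
On $\{\overline h<\infty\}$ we have $M_s/s\to0$ $\QQ$-a.s., and so $\limsup s^{-1}\log Z_s=\overline h$. By Fatou's lemma, the conditional probability in \eqref{force} has lower limit at least $\QQ(\overline h<q\mid\G_{t_0})$. Up to a set of vanishing $\QQ$-probability, the event in \eqref{need} is therefore contained in
\[
\{p_{t_0}\ge\delta e^{-ma'u-m\ell_1}\}.
\]
Since $\E p_{t_0}\le e^{-u}$ and $ma'<1$, the $\PP$-probability of this event tends to zero. So does its $\QQ$-probability, because $\QQ\ll\PP$ on $\F_{t_0}$. This proves \eqref{need}.

If $\kappa<\infty$ and $0<a<1/\kappa$, then also
\begin{equation}\label{need2}
\QQ(\Xi_{t_0}\le au)\to0 .
\end{equation}
To see this, repeat the argument with $\ell=a'u$, where $a<a'<1/\kappa$, with $v=\sqrt u$, and with a fixed $t$ such that $\PP(T\le t)>0$. By \eqref{kclaims} with $k=1$, we have $\psi_0(\ell,t)\ge e^{-\kappa a'u-o(u)}$.

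\medskip
\emph{Step 4: the first inequality.} For $0=q_0<\dots<q_J<\infty$, let $B_j=\{q_{j-1}\le\overline h<q_j\}$ for $j\le J$, and let $B_{J+1}=\{\overline h\ge q_J\}$. Take $0<a_j<1/R(q_j)$ for $j\le J$, and $0<a_{J+1}<1/\kappa$ (or $a_{J+1}=0$ if $\kappa=\infty$). Given $\eps>0$, these numbers can be chosen so that
\[
\sum_ja_j\QQ(B_j)>\EQ[1/R(\overline h)]-\eps .
\]
Take $\delta<1/2$ for which \eqref{need} holds for all the pairs $(q_j,a_j)$, $j\le J$. The events $B_j'=\{\QQ(B_j\mid\G_{t_0})>1-\delta\}$ are disjoint. By Lemma \ref{low}(a), \eqref{need} and \eqref{need2},
\[
x+C(1+t_0)\ge\EQ\Xi_{t_0}\ge u\Big(\sum_ja_j\QQ(B_j')-o(1)\Big).
\]
Martingale convergence gives $\QQ(B'_j)\to\QQ(B_j)$ as $t_0\to\infty$. Divide by $u$, and let $x\to\infty$, $t_0\to\infty$ and $\eps\to0$, in this order. \qed

\section{Proof of Theorem \ref{positive}}\label{appB}

Standard moment bounds for squared Bessel processes and the Burkholder--Davis--Gundy inequality give, for each $j\ge1$,
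\begin{equation}\label{mom}
\|H_s\|_{L^j(\QQ)}\le C_j(H_0+s),\qquad \|\log Z_s\|_{L^j(\QQ)}\le C_j\big(1+s(H_0+s)\big).
\end{equation}
Also $\EQ\log Z_s=\EQ A_s=H_0s+b_1s^2/2$.

\medskip
\emph{Part (i).} Put $\nu=n/2$ and $\gamma=\gamma_\nu(x)$, and fix $\eps\in(0,1)$. Clearly $\gamma=O(\log x)$, and $\gamma\to\infty$ because $\kappa=\infty$.

By the definition of $\gamma$, $\PP(Y>y)\le x^\nu e^{-\gamma y}$. So $\gamma Y-\nu\log x$ is stochastically dominated by a standard exponential variable, and
\begin{equation}\label{mgf}
\E e^{mY}\le x^{(1-\eps)\nu}/\eps\qquad\text{for }m=(1-\eps)\gamma .
\end{equation}
By \eqref{small}, $\E e^{-qT}\le q^{-n+o(1)}$ as $q\to\infty$. With $q=\sqrt x$ we get $\phi(m,q)\to0$. Lemma \ref{explicit} then gives $\log\psi(x)\le-(1-\eps)x\gamma+O(x)$.

For the lower bound, fix $K$ with $\PP(T\le K)>0$. On $\{T_1\le K\}$, apply \eqref{force} with $\rho=0$, $\ell=(1+\eps)x$, $t=\sqrt x$ and $v=C_\eps x$. If $C_\eps$ is large enough, \eqref{mom} shows that the bracket is at least $\eps/4$ for large $x$. Hence
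\[
\log\psi(x)\ge\log\psi_0(\ell,t)-O(x).
\]
Since $g(y)/y$ is eventually nondecreasing, for large $x$ there is $y\le\log^2x$ with $g(y)+\nu\log x\le(\gamma+1)y$. This $y$ is bounded away from zero, as $\gamma=O(\log x)$. Take $k=\lceil(\ell+ct)/y\rceil$. Then $ky\sim\ell$ and $t/k=x^{-1/2+o(1)}$. By \eqref{kclaims} and \eqref{small},
\[
-\log\psi_0(\ell,t)\le k\big(g(y)+(\nu+o(1))\log x\big)\le(1+\eps+o(1))\,x\gamma .
\]
Let $\eps\to0$. For bounded claims, $g$ is finite below $y_*$ and infinite from $y_*$ on, so $\gamma_\nu(x)\sim\nu\log x/y_*$.

\medskip
\emph{Part (ii).} Put $\xi=x^{1/(n+2)}$. We have $\phi(m,q)\le\frac{\kappa}{\kappa-m}\lambda_1\cdots\lambda_nq^{-n}$. Take $q=\xi$ and $m=\kappa-2\kappa\lambda_1\cdots\lambda_n\xi^{-n}$, so that $\phi(m,q)\le1/2$. Lemma \ref{explicit} gives $\log\psi(x)\le-\kappa x+C\xi^2$.

For the lower bound we first prove a rough estimate. Fix $j>n+2$. For every capital $y\ge0$ and every initial value $H_0$,
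\begin{equation}\label{rough}
-\log\psi(y)\le\kappa y+C(1+H_0)(1+y)^{1/j},
\end{equation}
with $C$ independent of $H_0$. Indeed, apply \eqref{force} on $\{T_1\le1\}$ with $\rho=0$, $t=1$, $\ell=y+c+1$ and $v=C(1+H_0)(1+y)^{1/j}$. By \eqref{mom} and Markov's inequality, the bracket is at least $1/(2(\ell+c))$. Then use \eqref{kclaims} with $k=1$.

Let $\lambda=\min_i\lambda_i$. Choose $\delta>0$ with $b_1\delta\le1$ and $\kappa\lambda^n/(2n^n\delta)\ge e$. Put $k=\lfloor\delta\xi^2\rfloor$ and
\[
B=\{\Sigma_k\le\delta\xi,\ \ x/2\le Y_1+\dots+Y_k\le x/2+1\}.
\]
Using $i!\le i^i$, we obtain
\begin{equation}\label{PB}
\PP(B)\ge e^{-\lambda\delta\xi}\frac{(\lambda\delta\xi)^{nk}}{(nk)!}\cdot\frac{\kappa^k(x/2)^{k-1}e^{-\kappa(x/2+1)}}{(k-1)!}\ge e^{-\kappa x/2+\delta\xi^2-O(\xi)} .
\end{equation}
Fix a strategy, condition on $\Cc_k$, and suppose that $B$ occurs. Then $s=\Sigma_k$ is deterministic. There are two cases, and the estimates in both are uniform on $B$.

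Suppose that $\QQ(\tau\le s)\ge2/x$. By \eqref{mom}, $\QQ(\log Z_s>\kappa x/2)\le1/x$ for large $x$. So the conditional ruin probability is at least $e^{-\kappa x/2}/x$.

Suppose instead that $\QQ(\tau\le s)<2/x$. Let $X=(V_s-L_s)\1_{\{\tau>s\}}$. Since $V_s+cs\ge0$,
\[
\EQ X\le\EQ(V_s+cs)-\tfrac x2\,\QQ(\tau>s)\le\tfrac x2+cs+1 .
\]
The model restarts at $s$. By \eqref{rough}, the ruin probability $p$ given $\Cc_k\vee\G_s$ satisfies $-\log p\le\kappa X+C(1+H_s)(1+X)^{1/j}$. The ruin probability given $\Cc_k$ is $\EQ[p/Z_s]$. The Jensen and Cauchy--Schwarz inequalities yield
\[
-\log\EQ[p/Z_s]\le\EQ\log Z_s+\kappa\,\EQ X+C\xi x^{1/j}\le\tfrac12\kappa x+\tfrac12b_1\delta^2\xi^2+o(\xi^2).
\]
Combining the two cases with \eqref{PB} gives $\log\psi(x)\ge-\kappa x+\delta\xi^2/2-o(\xi^2)$. \qed

\section{Proof of Theorem \ref{negative}}\label{appC}

Recall that $\QQ(\zeta<\infty)=1$. Let $U=H^2/(4\beta^2\mu^2)$, so that $U_0=w$. By \eqref{dH2}, under $\QQ$ the process $U$ has drift $(1-\alpha)\,dA$, and $d\langle U\rangle=2U\,dA$. In the clock $A$, the process $2U$ is thus a squared Bessel process of dimension $2-2\alpha$. Started at $y$, such a process hits zero at a time distributed as $y/(2\Gamma_\alpha)$; see \cite{GY}. Hence
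\begin{equation}\label{Alaw}
A_\zeta\ \text{ has the law of }\ w/\Gamma_\alpha\ \text{ under }\QQ .
\end{equation}
The $\QQ$-expected time that $S$ spends in $(0,K]$ is $\int_0^K2(S_0\wedge y)\sigma^{-2}y^{-2-2\beta}dy$, which is finite. The time spent above $K$ before $\rho$ is at most $2\sigma^2\mu^{-2}K^{2\beta}A_\rho$. So for every $\eps>0$ and all stopping times $\rho\le\zeta$,
\begin{equation}\label{time}
\EQ\rho\le C_\eps+\eps\,\EQ A_\rho .
\end{equation}

\subsection*{The case $\alpha>1$}

Here $\EQ\log Z_\zeta=\EQ A_\zeta=w/(\alpha-1)$, and $\EQ\zeta<\infty$ by \eqref{time}.

\emph{Upper bound.} Fix $K,\delta>0$, and use the strategy with
\[
R_0V_t=u+M_t+\EQ[\delta\zeta-(A_\zeta\wedge K)\mid\G_t].
\]
For $t\le\zeta$ we have $R_0V_t\ge u-K+\delta t-\log Z_t$. So if $V_t<L_t$ for some $t\le\zeta$, then
\[
\sup_tZ_t\cdot\sup_te^{R_0L_t-\delta t}>e^{u-K}.
\]
The two factors are independent, and both are $\PP$-integrable. For the first, the identity $\PP(\sup\log Z>v)=e^{-v}\QQ(\sup\log Z>v)$, $v\ge0$, gives $\E\sup Z=1+\EQ\sup\log Z<\infty$. For the second, apply Lemma \ref{up} with $(m,q)=(pR_0,p\delta)$, where $p>1$ is close to one. This event therefore has probability $o(e^{-u})$.

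We also have $R_0V_\zeta\ge u-\log Z_\zeta$. Any other ruin requires $\zeta<\infty$ and $\sup_tL_t>V_\zeta$. By independence, its probability is at most
\[
\EQ\Big[Z_\zeta^{-1}\psi_0\Big(\frac{u-\log Z_\zeta}{R_0}\Big)\Big]=(C_0+o(1))e^{-u}.
\]
Here we used dominated convergence, with Lundberg's inequality as the bound. The capital satisfies $R_0x=u+\delta\,\EQ\zeta-\EQ[A_\zeta\wedge K]$. Letting $\delta\to0$ and $K\to\infty$ gives $\limsup e^{R_0x}\psi(x)\le C_0e^{-w/(\alpha-1)}$.

\emph{Lower bound.} Define $d\hat\QQ=e^{R_0L_{\hat\zeta}}d\QQ$. By Wald's likelihood ratio identity, this is a probability measure under which the market keeps its $\QQ$-law and the cycles up to $\hat\zeta$ are exponentially tilted. The tilted variable $Y-cT$ is integrable because $R_0<\kappa$. So Wald's identity gives $\hat\E|L_{\hat\zeta}|\le C(1+\EQ\zeta)<\infty$. The density process is piecewise constant, so the continuous process $V$ remains a local martingale. As in Lemma \ref{low}(a), $\hat\E V_\zeta\le x$.

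Put $X=V_\zeta-L_{\hat\zeta}$ and $\omega(y)=\log C_0-R_0y-\log\psi_0(y)$. Then $\omega(y)\to0$ as $y\to\infty$, and $|\omega(y)|\le C(1+y^-)$. By Lemma \ref{low}(c),
\[
\PP(\tau<\infty)\ge\hat\E\big[\psi_0(X)Z_\zeta^{-1}e^{-R_0L_{\hat\zeta}}\big].
\]
Jensen's inequality gives
\[
-\log\PP(\tau<\infty)\le R_0x-\log C_0+\frac w{\alpha-1}+\hat\E\,\omega(X).
\]
Now let $x\to\infty$ along strategies with $\PP(\tau<\infty)\sim\psi(x)$. For fixed $y$,
\[
\PP(\zeta<\infty,\ X\le y)\le\PP(\tau<\infty)/\psi_0(y)\to0 .
\]
Since $\hat\QQ\ll\PP$ on $\F_\zeta$, it follows that $X\to\infty$ in $\hat\QQ$-probability. Moreover $X^-\le c\zeta+|L_{\hat\zeta}|$. Dominated convergence gives $\hat\E\,\omega(X)\to0$, which completes this case.

\subsection*{The case $\alpha\le1$}

\emph{A stopping problem.} For $\eta\in[0,1)$ let
\[
f(z)=\eta+\frac1{D_\eta}\int_{z\wedge z_\eta}^{z_\eta}(y-z)y^{\alpha-2}e^{-y}dy,\qquad z\ge0 .
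\]
Then $f$ is continuous, $f(0)=1$ and $\eta\le f\le1$. On $(0,\infty)$ it is $C^1$ and piecewise $C^2$. For $\eta>0$, \eqref{zD} gives $\eta D_\eta=z_\eta^{\alpha-1}e^{-z_\eta}$. An integration by parts then shows that
\begin{equation}\label{ode}
zf''+(1-\alpha+z)f'-f=-\eta\1_{\{z>z_\eta\}},\qquad z\ne z_\eta .
\end{equation}
For large $u$, set
\[
F_t=(u-A_t)f\Big(\frac{U_t}{u-A_t}\Big)\quad\text{if }A_t<u,\qquad F_t=0\quad\text{otherwise}.
\]
This process is bounded and continuous. By It\^o's formula, while $A_t<u$ its drift with respect to $dA$ is the left side of \eqref{ode}. Thus $F$ is a $\QQ$-supermartingale with
\begin{equation}\label{F}
F_t\ge\eta(u-A_t)^+,\qquad F_\zeta=(u-A_\zeta)^+ .
\end{equation}
It is a martingale up to the time
\[
\rho_*=\zeta\wedge\inf\{t:A_t+U_t/z_\eta\ge u\}.
\]

Let $J_\eta(u)=u-F_0=u(1-f(w/u))$. We have $-f'(z)=D_\eta^{-1}\int_z^{z_\eta}y^{\alpha-2}e^{-y}dy$ for $z<z_\eta$, and $D_\eta=1$ if $\alpha=1$. Therefore
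\begin{equation}\label{J}
J_\eta(u)\sim w\log u\quad(\alpha=1),\qquad J_\eta(u)\sim\frac{w^\alpha u^{1-\alpha}}{\alpha(1-\alpha)D_\eta}\quad(\alpha<1).
\end{equation}
By \eqref{Alaw}, $I(u):=\EQ[A_\zeta\wedge u]=J_0(u)$. So $I(u)\to\infty$, and each $J_\eta$ has the same order as $I$. It remains to prove that
\begin{equation}\label{goal}
-\log\psi(x)=R_0x+(1+o(1))J_{R_0/\kappa}(R_0x).
\end{equation}

\emph{Upper bound on $\psi$.} Fix $m\in(R_0,\kappa)$ and $q$ with $\phi(m,q)<1$, and take $\eta=R_0/m$. Let $\rho=\zeta\wedge\inf\{t:\log Z_t\ge u\}$. If $A_\rho>v\ge2u$, then $M\ge v/2$ at the time when $A=v$. Since $\langle M\rangle=2A$, this has $\QQ$-probability at most $e^{-v/16}$. Hence $\EQ A_\rho\le2I(u)+C$. By \eqref{time} and Doob's inequality,
\[
\Delta:=q\rho+\sup_{t\le\rho}|M_t|\qquad\text{satisfies}\qquad\EQ\Delta=o(I(u)).
\]
Let $\bar F\ge F$ be the martingale part in the Doob--Meyer decomposition of $F$, with $\bar F_0=F_0$. Use the strategy with $R_0V_t=\bar F_t+\EQ[\Delta\mid\G_t]$. By \eqref{F},
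\[
mV_t\ge u+qt-\log Z_t\quad\text{for }t\le\rho,\qquad R_0V_\zeta\ge u-\log Z_\zeta\quad\text{on }\{\rho=\zeta<\infty\}.
\]
By Lemma \ref{up}, the probability that $V_t<L_t$ for some $t\le\rho$ is at most $Ce^{-u}$. The maximal inequality for $Z$ gives $\PP(\rho<\zeta)\le e^{-u}$. Lundberg's inequality gives
\[
\PP\big(\rho=\zeta<\infty,\ \sup_tL_t>V_\zeta\big)\le e^{-u}\E[Z_\zeta;\,\zeta<\infty]=e^{-u}.
\]
So the ruin probability is at most $Ce^{-u}$, and the capital satisfies $R_0V_0=u-(1+o(1))J_\eta(u)$. For $\eps>0$ and large $x$, the choice $u=R_0x+(1-\eps)J_\eta(R_0x)$ gives $V_0\le x$, by \eqref{J}. Letting $\eps\to0$ and $m\uparrow\kappa$ proves ``$\ge$'' in \eqref{goal}.

\emph{Lower bound on $\psi$.} Take $\eta=R_0/\kappa$, $u=-\log(2\psi(x))$ and $\rho=\rho_*$, and a strategy with $\PP(\tau<\infty)\le e^{-u}$. We have $\EQ F_\rho=F_0$, where $F_\rho=u-A_\rho$ on $\{\rho=\zeta\}$ and $F_\rho=\eta(u-A_\rho)$ on $\{\rho<\zeta\}$. Hence $J_\eta(u)\ge(1-\eta)u\,\QQ(\rho<\zeta)$. Using also $A_\rho\le A_\zeta\wedge u$ and \eqref{time}, we obtain
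\begin{equation}\label{errors}
u\,\QQ(\rho<\zeta)=O(I(u)),\qquad\EQ\rho+\EQ|M_\rho|=o(I(u)).
\end{equation}
The variable $\Theta=e^up_\rho/Z_\rho$ satisfies $\EQ\Theta\le1$. Since $\log\Theta\le\Theta$,
\begin{equation}\label{logp}
-\log p_\rho\ge u-A_\rho-|M_\rho|-\Theta .
\end{equation}
We now bound the left side from above. On $\{\rho=\zeta\}$, Lemma \ref{low}(c) gives $-\log p_\rho\le R_0\Xi_\rho+C$.

Fix $\eps\in(0,1)$. The renewal measure of unit intervals is bounded, so $\PP(\hat s-s>K)\le C\sum_{i\ge0}\PP(T>K+i)$ for all $s$. As $\E T<\infty$, we can choose $K$ so that this bound is at most $\eps$ and $\PP(T\le K)>0$.

Suppose that $\kappa<\infty$. On $\{\rho<\zeta,\ \hat\rho-\rho\le K\}$, apply \eqref{force} with
\[
t=K,\qquad v=\eps u,\qquad\ell+cK=(1+\eps)(\Xi_\rho+cK).
\]
Here $U_\rho\le z_\eta u$, so $H_\rho\le C\sqrt u$. By \eqref{dH}, $\EQ[A_{\rho+2K}-A_\rho\mid\G_\rho]\le C_\eps\sqrt u$. So the conditional probability in \eqref{force} tends to one uniformly, and the bracket is at least $\eps/3$ for large $u$. By \eqref{kclaims} with $k=1$ and the bound $g(y)\le(1+\eps)\kappa y+C_\eps$,
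\[
-\log p_\rho\le(1+\eps)^2\kappa\,\Xi_\rho+\eps u+C_\eps .
\]

Combine these bounds with \eqref{logp}, and use $\Xi_\rho\ge0$ on the remaining event. This gives
\[
R_0\Xi_\rho\ge F_\rho-|M_\rho|-\Theta-C_\eps-u\1_{\{\rho<\zeta\}}\big(3\eps+\1_{\{\hat\rho-\rho>K\}}\big).
\]
The same inequality holds if $\kappa=\infty$, because then $F_\rho=0$ on $\{\rho<\zeta\}$. Take $\QQ$-expectations. By Lemma \ref{low}(a), \eqref{errors} and the independence of the market and the claims,
\[
R_0x\ge u-J_\eta(u)-(C\eps+o(1))I(u),
\]
where $C$ does not depend on $\eps$. Since $I(u)=o(u)$ and $u\ge R_0x-\log2$, we have $u\sim R_0x$. Letting $\eps\to0$ proves ``$\le$'' in \eqref{goal}. \qed

\section{Proof of Theorem \ref{unindexed}}\label{appD}

We have $L^r_t=e^{-rt}L_t+r\int_0^te^{-rs}L_sds$. So if $mL_s\le u+qs$ for all $s$, then $mL_t^r\le u+q/r$ for all $t$. By Lemma \ref{up}, the strategy $\pi=0$ has ruin probability at most
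\[
\frac{e^{-mx+q/r}}{1-\phi(m,q)}\qquad\text{whenever }\phi(m,q)<1 .
\]
If $\kappa<\infty$, take any $m<\kappa$ and a large fixed $q$. If $\kappa=\infty$, take $q=x$ and $m=(1-\eps)\gamma_n(x)$, and use \eqref{mgf} with $\nu=n$. This proves the upper bounds.

For the lower bounds, fix $\eps,t>0$ and put $\ell=(1+\eps)x$. Note that $L^r_s\ge e^{-rs}\sum_{i\le N_s}Y_i-cs$. Repeat the proof of Lemma \ref{low}(b) with $\rho=0$ on $\{T_1\le t\}$, taking for $B$ the event that the claims in $(T_1,T_1+t]$ total more than $e^{2rt}(\ell+ct)$. For a large constant $v$, the bracket stays bounded away from zero as $x\to\infty$. Hence, for large $x$,
\[
\psi^r(x)\ge C^{-1}\big[\PP(Y>y)\,\PP(T\le t/k)\big]^k\qquad\text{whenever }ky\ge e^{2rt}(\ell+ct).
\]
If $\kappa<\infty$, take $k=1$. If $\kappa=\infty$, choose $y$ as in Appendix \ref{appB} with $\nu=n$, and take the smallest admissible $k$, so that $t/k=x^{-1+o(1)}$. In both cases $-\log\psi^r(x)$ is at most $e^{2rt}(1+\eps+o(1))$ times the asserted rate. Let $\eps,t\to0$. \qed

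\end{appendices}

\begin{thebibliography}{99}
\bibitem{AA} S. Asmussen and H. Albrecher, \emph{Ruin Probabilities}, 2nd ed., World Scientific, 2010.
\bibitem{BF} M. Badaoui and B. Fern\'andez, Bounds of ruin probabilities for insurance companies in the presence of stochastic volatility on investments, \emph{ESAIM Proc.} 31 (2011), 40--54.
\bibitem{Browne} S. Browne, Optimal investment policies for a firm with a random risk process: exponential utility and minimizing the probability of ruin, \emph{Math. Oper. Res.} 20 (1995), 937--958.
\bibitem{six} F. Delbaen, P. Grandits, T. Rheinl\"ander, D. Samperi, M. Schweizer and C. Stricker, Exponential hedging and entropic penalties, \emph{Math. Finance} 12 (2002), 99--123.
\bibitem{EKS} E. Eberlein, Yu. Kabanov and T. Schmidt, Ruin probabilities for a Sparre Andersen model with investments, \emph{Stochastic Process. Appl.} 144 (2022), 72--84.
\bibitem{FL} H. F\"ollmer and P. Leukert, Quantile hedging, \emph{Finance Stoch.} 3 (1999), 251--273.
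\bibitem{FS} H. F\"ollmer and W. Schachermayer, Asymptotic arbitrage and large deviations, \emph{Math. Financ. Econ.} 1 (2008), 213--249.
\bibitem{GGS} J. Gaier, P. Grandits and W. Schachermayer, Asymptotic ruin probabilities and optimal investment, \emph{Ann. Appl. Probab.} 13 (2003), 1054--1076.
\bibitem{GY} A. G\"oing-Jaeschke and M. Yor, A survey and some generalizations of Bessel processes, \emph{Bernoulli} 9 (2003), 313--349.
\bibitem{GNR} P. Guasoni, L. Nagy and M. R\'asonyi, Young, timid, and risk takers, \emph{Math. Finance} 31 (2021), 1332--1356.
\bibitem{HP} C. Hipp and M. Plum, Optimal investment for insurers, \emph{Insurance Math. Econom.} 27 (2000), 215--228.
\bibitem{HS} C. Hipp and H. Schmidli, Asymptotics of ruin probabilities for controlled risk processes in the small claims case, \emph{Scand. Actuar. J.} (2004), 321--335.
\bibitem{HR} B. Hoffmann and M. R\'asonyi, Exponential investors with weakly mean-reverting prices, arXiv:2610.08631, 2026.
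\bibitem{KB} M. K\"otter and N. B\"auerle, The Markov-modulated risk model with investment, in \emph{Operations Research Proceedings 2006}, Springer, 2007.
\bibitem{MU} A. Mijatovi\'c and M. Urusov, On the martingale property of certain local martingales, \emph{Probab. Theory Related Fields} 152 (2012), 1--30.
\bibitem{Prom} P. Promyslov, Exact asymptotics of the ruin probability in the Sparre Andersen model, arXiv:2605.30499, 2026.
\bibitem{Shepp} L. A. Shepp, Explicit solutions to some problems of optimal stopping, \emph{Ann. Math. Statist.} 40 (1969), 993--1010.
\bibitem{TTLL} L. Tian, Y. Tian, B. Li and G. Li, Optimal investment problem in a renewal risk model with generalized Erlang distributed interarrival times, arXiv:2411.13111, 2024.
\end{thebibliography}

\end{document}
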